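# Minimax Rates for Weighted Bellman Residual Minimization without Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline reinforcement learning often corrects for distribution shift by weighting the Bellman residual with a density ratio. Suppose one has $n$ transitions, $m$ behavior and $m$ expert state–action pairs in dimension $d$, an $\alpha$-Hölder ratio, a $\beta$-Hölder $Q^*$, and an expert error $\zeta$. Kang, Yang, Yuan and Zhong bounded the resulting excess risk by $\widetilde{\mathcal O}(\zeta+m^{-\alpha/(d+2\alpha)}+n^{-\beta/(d+2\beta)})$. We improve both exponents under the same assumptions, with an estimator that never reads the expert sample, and we prove a lower bound for all estimators. The exponents match when the state dimension satisfies $d_X\le4$ or when $\beta\le1$, provided that $\zeta\le n^{-1/4}$ or $\alpha\ge d/6$. For $m\le n$, the minimax rate is then
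$$\zeta+n^{-1/2}+n^{-\frac{\alpha}{d}\min\{1+2\beta/d_X,\;3/2\}}$$
up to a factor $n^{o(1)}$, and we determine it for every larger $m$ as well.

**Keywords:** Offline reinforcement learning; Bellman residual; Density ratio; Minimax rate; Distribution testing.

## 1. Introduction

Offline reinforcement learning estimates value functions from data collected by a behavior policy. Most analyses assume completeness, meaning that Bellman updates of the working class remain in a class of controlled complexity. One way to avoid this assumption is to average the Bellman residual against a density ratio instead of squaring it.

Kang, Yang, Yuan and Zhong [1] study this approach when the ratio is learned from expert demonstrations. Their main result, [1, Theorem 4.1], bounds the expected excess risk of a ReLU network by a constant multiple of
$$\zeta+m^{-\frac{\alpha}{d+2\alpha}}(\log m)^{3/2}+n^{-\frac{\beta}{d+2\beta}}(\log n)^{3/2}.\tag{1}$$
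No lower bound is given there. This paper asks for the best possible rate in the same problem. Put
$$N=n+m,\qquad \lambda=1+\frac{n^2}{N},\qquad s=\min\Big\{\frac{\min(\beta,1)}{d_X},\frac14\Big\}.$$
Our contributions are the following.

- We construct a ReLU network with excess risk $\mathcal O(\zeta)+\widetilde{\mathcal O}\big(n^{-1/2}+N^{-\alpha/d}(\lambda^{-s}+\zeta)^{2\alpha/d}\big)$. This improves both exponents of (1) for all $\alpha,\beta,d$. The construction ignores the demonstrations and allows $m=0$.
- We prove that the terms $\zeta$ and $n^{-1/2}$ are unavoidable, and that the third term is sharp in the range stated in the abstract. If $\alpha<d/3$ and $m\le n$, no smoothness of $Q^*$ gives a root-$n$ rate.

For example, take $d_X=2$, $d=4$, $\alpha=\beta=1$, $m=n$ and $\zeta=0$. Then (1) gives $n^{-1/6}$, while the minimax rate is $n^{-3/8+o(1)}$.

### 1.1. Related Work

The closest work is [1], whose assumptions and risk we keep. Minimizing weighted average residuals goes back to Xie and Jiang [2] and Uehara, Huang and Jiang [3]. Their arguments use uniform convergence over both function classes. With standard Hölder entropy bounds, this gives $\widetilde{\mathcal O}(n^{-1/2}+n^{-\min(\alpha,\beta)/d})$.

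Other recent results without completeness use structure that is absent here. The analysis in [4] weights by the occupancy measure of a fixed target policy. The analysis in [5] assumes Hölder transition densities and concentrability. Foster et al. [6] show that realizability and concentrability do not suffice for policy learning. Like them, we exploit the scarcity of repeated transitions from a single state–action pair.

For a mean with missing data, the classical root-$n$ threshold is $\alpha+\beta=d/2$ [7]. The example above shows that this threshold does not carry over to Bellman residuals.

Our estimator combines gradient temporal-difference learning [8, 9], averaged least-mean-squares iterations [10], and a localized orthogonal basis in the spirit of [11]. Schatten norms have been used to control random matrix products in [12]. Here we apply them to second-moment matrices, with an index chosen from the smoothness.

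The lower bound borrows the idea of hiding light atoms behind heavy ones from closeness testing [13, 14]. That idea is the origin of the factor $3/2$; see [15] for testing in a weak metric. We also use moment matching, as in functional estimation [16] and tolerant testing [17].

### 1.2. Outlines

Section 2 fixes the setting, and Section 3 defines the estimator. Section 4 states the bounds and sketches the argument. Section 5 concludes. Complete proofs are in Appendix A, with auxiliary results in Appendix B.

## 2. Preliminaries

### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_{S_q}$ for the Schatten $q$-norm. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_q$ refer to the behavior distribution, and $\|\cdot\|_\infty$ is the supremum norm. We put $L=\log N$. Positive constants $c,C$ may change between occurrences and never depend on $n,m,\zeta$.

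### 2.2. Markov Decision Process

The state–action space is $\mathcal X\times\mathcal A=[0,1]^{d_X}\times[0,1]^{d-d_X}$, with $1\le d_X<d$. Rewards lie in $[0,R_{\max}]$, and the discount factor is $\gamma\in[0,1)$. Write $Z=(X,A)$ and
$$\mathcal T^*Q(z)=\mathbb E\big[R+\gamma\sup_aQ(X',a)\mid Z=z\big].$$
The fixed point is $Q^*$, and $V^*(x)=\max_aQ^*(x,a)$. The optimal policy $\pi^*$ plays maximizers of $Q^*$.

Let $\mu=P^{\pi^b}$, $P^{\pi^e}$ and $P^{\pi^*}$ be the laws of $Z$ under the behavior, expert and optimal policies. We observe three independent samples:

- $\mathbb D$, consisting of $n$ i.i.d. transitions $(Z,R,X')$ with $Z\sim\mu$;
- $\mathbb S^b$ and $\mathbb S^e$, consisting of $m$ i.i.d. pairs from $\mu$ and $P^{\pi^e}$, respectively.

As in the proofs of [1], no relation between the laws of $X$ and $X'$ is assumed. With $w^e=dP^{\pi^e}/d\mu$ and $w^*=dP^{\pi^*}/d\mu$, the risk is
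$$\mathcal L_{w^*}(Q)=|\langle w^*,Q-\mathcal T^*Q\rangle|.$$
It equals the excess risk, because $\mathcal L_{w^*}(Q^*)=0$.

### 2.3. Deep Neural Networks and Hölder Classes

On the standard triangulation of a cubic grid, each nodal function is the positive part of a minimum of boundedly many affine functions. A piecewise linear interpolant is therefore a ReLU network whose size is proportional to the number of nodes.

**Definition 2.1 (Hölder class).** Write $\varsigma=r+q$ with $r\in\mathbb N_0$ and $q\in(0,1]$. The class $\mathcal H^\varsigma$ consists of restrictions to the cube of functions on Euclidean space whose derivatives of order at most $r$ are bounded by $M$, and whose derivatives of order $r$ are $q$-Hölder with constant $M$.

Translate the dyadic grid by a uniform random vector in $[0,1]^d$. For each level-$j$ cube $J$ meeting the domain, with lower corner $z_J$, consider the monomials $1_J(z)(2^j(z-z_J))^\nu$ of degree at most $\lceil\max(\alpha,\beta)\rceil$. Collect them in a vector $\mathbf m_j(z)$, and define $\mathbf m_j^X(x)$ on $\mathcal X$ in the same way. Differences of successive Taylor approximations give, for $f\in\mathcal H^\alpha$,
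$$f=\sum_{j\ge0}c_j^\top\mathbf m_j,\qquad\text{with all entries of }c_j\text{ bounded by }C2^{-j\alpha}.\tag{2}$$
The same holds on $\mathcal X$ for every exponent at most $\beta$.

## 3. Methodology

The method has two stages. The first fits a state-value function whose residual is small against test functions on more than $N$ cells. The second regresses the remaining residual on $Z$.

We replace $\alpha$ by $\min(\alpha,d/2)$ and discard behavior pairs until $N\le\lceil n^{d/(2\alpha)}\rceil$. If either reduction is active, the third term of our bound is already $\mathcal O(n^{-1/2})$. After these reductions, $L\asymp\log n$. Set
$$\varrho=\lambda^{-s}+\zeta,\qquad \varpi=\min\{1,L^7\varrho\},$$
and let $K$ be the least power of $2^d$ that is at least $N/\varrho^2$.

Split $\mathbb D$ into parts $\mathbb D_1,\dots,\mathbb D_4$ of size $n_1=\lfloor n/4\rfloor$. Let $\mathbb S_1$ contain the state–action pairs of $\mathbb D_1$ and half of $\mathbb S^b$. Let $\mathbb S_2$ contain those of $\mathbb D_4$ and the other half. For large $n$, each has at least $N/5$ elements.

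**Test features.** Let $\varphi=cL^{-1/2}(\mathbf m_j)_{2^{jd}\le K}$, with $c$ chosen so that $|\varphi|^2\le1/8$. Put $\Sigma=\mathbb E\varphi\varphi^\top$, and let $\widehat\Sigma$ be its empirical version on $\mathbb S_1$.

Apply Gram–Schmidt to the coordinate vectors, ordered from fine levels to coarse levels, in the inner product defined by $\widehat\Sigma+(L^2/N)I$. This gives vectors $b_i$ and functions $e_i=b_i^\top\varphi$. Split each $e_i$ into its restrictions to the sets
$$\{|e_i|\le1\},\qquad\{2^{l-1}<|e_i|\le2^l\},\quad l\ge1.$$
Let $\phi$ be the vector of all nonzero pieces, multiplied by $cL^{-1/2}$ for a small constant $c$.

**Value features.** These are needed only when $\varpi<1$. Put $D_j=2^{jd_X}$ and $\omega_j=(j+1)D_j^{-s}$, and keep the levels with $D_j\le\lambda/L^2$. Let $\widehat p_J$ be the fraction of transitions in $\mathbb D_1$ with $X\in J$ or $X'\in J$.

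Obtain $\psi_j$ from $\mathbf m_j^X$ by multiplying the entries of cube $J$ by $\omega_j(\widehat p_J+1/D_j)^{-1/2}$. Write
$$\psi=(\psi_j)_j,\qquad \chi_j=\psi_j(X)-\gamma\psi_j(X'),\qquad\chi=(\chi_j)_j.$$

**Stage 1.** If $\varpi=1$, set $\widehat V=0$. Otherwise put $T=1/(L^5\varrho)$ and $\eta=T/n_1$. Starting from zero, make one pass through $\mathbb D_2$:
$$u_t=u_{t-1}+\eta\,\phi(Z_t)\big(R_t-\chi^{(t)\top}\theta_{t-1}\big),\qquad
\theta_t=\theta_{t-1}+\eta\,\chi^{(t)}\phi(Z_t)^\top u_{t-1}.$$
Here $\chi^{(t)}$ is $\chi$ evaluated at the $t$-th transition. Set $\bar\theta=n_1^{-1}\sum_{t<n_1}\theta_t$ and $\widehat V=\psi^\top\bar\theta$.

**Stage 2.** For a transition, let $Y=R+\gamma\widehat V(X')-\widehat V(X)$. For $t\le N_1=\lfloor N/8\rfloor$, draw $S_t\sim\mathrm{Bernoulli}(n/N)$. If $S_t=1$, take an unused transition from $\mathbb D_3$. Otherwise take an unused pair from $\mathbb S_2$. Starting from $g_0=0$, set
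$$\varepsilon_t=\tfrac NnS_tY_t-g_{t-1}(Z_t),\qquad g_t=g_{t-1}+\varepsilon_t\,\varphi(Z_t)^\top\varphi,\qquad\bar g=\frac1{N_1}\sum_{t=1}^{N_1}g_t.$$

**Output.** Return zero if $\mathbb D_3$ runs out or if $\|\widehat V\|_\infty+\|\bar g\|_\infty>N^3$, with suprema taken over whole dyadic cubes. Otherwise let $\widetilde V,\widetilde g$ be the piecewise linear interpolants of $\widehat V,\bar g$ with mesh $N^{-6}$. Put $U=\max\widetilde g$, draw $a_0$ uniformly from $\mathcal A$, and return
$$\widehat Q(x,a)=\widetilde V(x)+\max\big\{\widetilde g(x,a),\,U-N^8\|a-a_0\|_\infty\big\}+\frac{\gamma U}{1-\gamma}.\tag{3}$$
This is a ReLU network of size polynomial in $n$. The narrow ridge at $a_0$ makes $\max_a\widehat Q$ equal to $\widetilde V$ plus a constant. Thus Stage 2 does not disturb the next-state values fitted in Stage 1.

## 4. Theoretical Analysis

We use the assumptions of [1].

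**Assumption 4.1.** $0<\Phi\le w^e\le\Psi$.

**Assumption 4.2.** $w^e\in\mathcal H^\alpha$ and $Q^*\in\mathcal H^\beta$, with $\alpha,\beta>0$.

**Assumption 4.3.** $P^{\pi^*}\ll P^{\pi^e}$ and $\|1-dP^{\pi^*}/dP^{\pi^e}\|_2\le\zeta\le1$.

Let $\mathfrak R$ be the minimax expected excess risk under these assumptions. The infimum is over all randomized estimators that use the three samples and return a bounded measurable function.

**Theorem 4.1.** *Under Assumptions 4.1–4.3, for all $n\ge2$ and $m\ge0$,*
$$\mathbb E\big[\mathcal L_{w^*}(\widehat Q)-\mathcal L_{w^*}(Q^*)\big]\le C\zeta+C(\log n)^9\Big[n^{-1/2}+N^{-\alpha/d}\big(\lambda^{-s}+\zeta\big)^{2\alpha/d}\Big].$$
*The constant depends only on $d,\alpha,\beta,M,R_{\max}$. For $n$ below a constant threshold, we take $\widehat Q=0$.*

**Theorem 4.2.** *Let $\gamma>0$, $M>1$ and $\Phi<1<\Psi$, and put $s'=\min\{\beta/d_X,1/4\}$. For every $\epsilon>0$ there is $c>0$, independent of $n,m,\zeta$, such that*
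$$\mathfrak R\ge c\Big[\zeta+n^{-1/2}+N^{-\epsilon}\big(N\lambda^{2s'}\big)^{-\alpha/d}\Big].$$
*This holds even if the three policies share one state distribution and $V^*\in\mathcal H^\beta$.*

**Corollary 4.1.** *In the setting of Theorem 4.2, suppose that $d_X\le4$ or $\beta\le1$. Suppose also that $\zeta\le n^{-1/4}$ or $\alpha\ge d/6$. Then, uniformly in $m$ and $\zeta$,*
$$\mathfrak R=n^{o(1)}\Big[\zeta+n^{-1/2}+\big(N\lambda^{2s}\big)^{-\alpha/d}\Big].$$

**Remark 4.1.** Running the method with $\varrho=1$ skips Stage 1. The proof then gives $C\zeta+C(\log n)^9(n^{-1/2}+N^{-\alpha/d})$. This already improves (1), and it uses neither the smoothness of $Q^*$, nor $\Phi>0$, nor the optimality of $\pi^*$.

**Remark 4.2.** The quantity $\min(\beta,1)$ enters only as the smoothness of $V^*=\max_aQ^*$. If $V^*\in\mathcal H^\beta$, the same proof gives Theorem 4.1 with $s'$ in place of $s$. Corollary 4.1 then holds with $s'$ in every dimension.

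**Remark 4.3.** The risk of [1] is a single moment of the residual. Neither (1) nor Theorem 4.1 controls $\|\widehat Q-Q^*\|_2$ or the greedy policy. Our network is not the empirical minimizer of [1], and it is not clipped to $[0,R_{\max}/(1-\gamma)]$. The ridge in (3) can be avoided when $m\ge n$ by using the demonstrations; see Appendix A.4. Theorem 4.2 covers clipped and unclipped estimators. Its instances have next states outside the support of $X$, so it makes no claim about stationary data.

**Proof Sketch of Theorem 4.1.** For a coefficient vector $\mathbf c$, write
$$\|\mathbf c\|_*^2=\mathbf c^\top\Sigma\mathbf c+|\mathbf c|^2/N.$$
We first show that the features are well conditioned for every $\mu$.

**Lemma 4.1.** *For large $n$, the following hold on an event $\mathcal E$ of probability at least $1-e^{-cL^2}$, determined by $\mathbb D_1$, $\mathbb S_1$ and the grid.*

*(a) For every $z$, $|\phi(z)|^2\le N$ and $\sum_i|\phi_i(z)|\,\|\phi_i\|_1\le1$. Every function $\mathbf c^\top\varphi$ equals $u^\top\phi$ for some $u$ with $|u|\le CL^2\|\mathbf c\|_*$.*

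*(b) If $\varpi<1$, then $\mathbb E\chi_j\chi_j^\top\preceq C\omega_j^2I$ and $|\chi_j|^2\le C\omega_j^2D_j$. Moreover, some $\theta^*$ satisfies $|\theta^*|\le C$ and $\|\mathbb E[R-\chi^\top\theta^*\mid Z]\|_2\le CL\varrho$.*

In the next two lemmas we condition on features satisfying Lemma 4.1 and give Stage 2 an unlimited supply of transitions. For a fresh transition, define
$$\rho(z)=\mathbb E[Y\mid Z=z,\widehat V],\qquad v(z)=\mathbb E[Y^2\mid Z=z].$$
Thus $\rho$ is random, while $v$ also averages over $\widehat V$.

**Lemma 4.2.** *We have $\|v\|_1\le CL^4$, $\|v\|_\infty\le Cn\varpi^2$ and $\mathbb E\|\widehat V\|_\infty\le CN$. For deterministic $f$ and $\mathbf c$,*
$$\mathbb E\langle f,\rho\rangle^2\le C\|f\|_2^2,\qquad\mathbb E\langle\mathbf c^\top\varphi,\rho\rangle^2\le C\varpi^2\|\mathbf c\|_*^2.$$

Let $\mathsf K$ be the integral operator on $L^2(\mu)$ with kernel $\varphi(z)^\top\varphi(z')$, and put $\mathsf B=N_1^{-1}\sum_{t=1}^{N_1}(I-\mathsf K)^t$. Let $w_K$ be the expansion (2) of $w^e$, truncated at $2^{jd}=K$. For a weight $w$,
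$$\langle w,\rho-\bar g\rangle=\underbrace{\langle\mathsf B(w-w_K),\rho\rangle}_{\rm I}+\underbrace{\langle\mathsf Bw_K,\rho\rangle}_{\rm II}-\underbrace{\langle w,\bar g-\mathbb E[\bar g\mid\widehat V]\rangle}_{\rm III}.\tag{4}$$
Term I contains the expert error and the approximation error. Term II is a product of the errors of the two stages. Term III is a martingale average.

**Lemma 4.3.** *If $\|w-w^e\|_2\le M\zeta$, then*
$$\mathbb E|\langle w,\rho-\bar g\rangle|\le C\big(\zeta+L^3n^{-1/2}+L^9K^{-\alpha/d}\big).$$
*Also, $\mathbb E\|\bar g\|_2^2\le CL^6N/n$ and $\mathbb E\|\bar g\|_\infty\le CN^2$.*

Up to negligible errors, the Bellman residual of (3) is $\bar g-\rho$. Since $K\asymp N/\varrho^2$, the theorem follows.

## 5. Conclusion

We improved both exponents in the main theorem of [1] and identified the minimax exponent in the range of Corollary 4.1. In that range, additional behavior pairs can improve the exponent, while expert pairs cannot.

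Two cases remain unresolved. The first is $d_X\ge5$ and $\beta>1$ with no smoothness assumption on $V^*$. The second is $\alpha<d/6$ with intermediate values of $\zeta$. Both theorems hold in these cases, but their exponents may differ.

## Appendix A. Proofs of Lemmas and Theorems

In A.1–A.4, $n$ is larger than a suitable constant.

### A.1. Proof of Lemma 4.1

Put $\Sigma_0=\Sigma+(L^2/N)I$. The matrices $\Sigma_0^{-1/2}(\varphi\varphi^\top-\Sigma)\Sigma_0^{-1/2}$ have norm at most $N/L^2$, and so do their second moments. Their dimension is polynomial in $N$. By Lemma B.2, with probability at least $1-e^{-cL^2}$,
$$\tfrac12\Sigma_0\preceq\widehat\Sigma+(L^2/N)I\preceq2\Sigma_0.\tag{5}$$
Let $p_J=\mathbb E\widehat p_J$. The inequality
$$p_J\le2(\widehat p_J+1/D_j)\tag{6}$$
can fail only if $p_J>2/D_j\ge L^2/n$. By Chernoff's inequality and a union bound, it holds for all retained cubes with probability at least $1-e^{-cL^2}$. Let $\mathcal E$ be the event that (5) and (6) hold.

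(a) Let $J_i$ be the cube of the $i$-th coordinate. By induction, $b_i$ involves only cubes contained in $J_i$. Indeed, the cube of an earlier vector is either contained in $J_i$ or disjoint from it. In the latter case, that vector is orthogonal to the $i$-th coordinate vector.

Hence at most $CL$ of the functions $e_i$ are nonzero at any point. Normalization gives $|e_i|\le|b_i|\le\sqrt N$, and (5) gives $\|e_i\|_2^2\le2$. Each piece $f$ of $e_i$ therefore satisfies
$$|f(z)|\,\|f\|_1\le\max\{1,2\|e_i\|_2^2\}\le4.$$
At most one piece of each $e_i$ is nonzero at $z$. The first two claims follow after scaling.

By (5), the coordinates of $\mathbf c$ in the basis $(b_i)$ have norm at most $CL\|\mathbf c\|_*$. Splitting each $e_i$ into at most $CL$ pieces costs a factor $C\sqrt L$, and so does the scaling. This proves the third claim.

(b) The bounds on $\chi_j$ follow from its definition and (6).

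The function $V^*$ is Hölder of order $\min(\beta,1)\ge sd_X$. Let $\theta^*$ represent its truncated expansion (2). Then
$$|\theta_j^*|^2\le\frac{C}{(j+1)^2}\sum_J(\widehat p_J+1/D_j)\le\frac C{(j+1)^2},\qquad
\sup_{\mathcal X}|V^*-\psi^\top\theta^*|\le CL\lambda^{-s}.$$
The set $\{Q^*<V^*\}$ is $P^{\pi^*}$-null. Since $w^e>0$, the derivative $dP^{\pi^*}/dP^{\pi^e}$ vanishes $\mu$-almost everywhere on this set. By Assumption 4.3, the set has $\mu$-measure at most $\zeta^2$. Thus
$$\|\mathbb E[R+\gamma V^*(X')-V^*(X)\mid Z]\|_2=\|Q^*-V^*\|_2\le2M\zeta.$$
Combining the last two displays proves the claim. ∎

### A.2. Proof of Lemma 4.2

If $\varpi=1$, then $Y=R$ and all claims are immediate. Otherwise $\lambda\ge2$, so $\lambda\asymp n^2/N$. Put $p=1/(1-2s)\in(1,2]$, whose conjugate is $p'=1/(2s)$.

*Step 1: bounds for the features.* By Lemma 4.1(a) and Schur's test, the symmetric kernel $\bar k(z,z')=\sum_i|\phi_i(z)||\phi_i(z')|$ defines a contraction on every $L^q(\mu)$. In particular, $\mathbb E\phi\phi^\top\preceq I$. For $S\succeq0$ and $h\ge0$, Lemma B.1 gives
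$$\|\phi^\top S\phi\|_p\le N^{2s}\|S\|_{S_p},\qquad\|\mathbb E\,h\phi\phi^\top\|_{S_p}\le N^{1-2s}\|h\|_p.\tag{7}$$
Next use $(\chi^\top S\chi)^{1/2}\le\sum_j(\chi_j^\top S_{jj}\chi_j)^{1/2}$ and apply Lemma B.1 to each block. This gives
$$\|\chi^\top S\chi\|_q\le C\Big(\sum_j\omega_jD_j^{(1-1/q)/2}\Big)^2\|S\|_{S_q}.$$
Taking $q=p$, and taking $q=p'$ followed by duality, we obtain
$$\|\chi^\top S\chi\|_p\le CL^4\|S\|_{S_p},\qquad\|\mathbb E\,h\chi\chi^\top\|_{S_p}\le CL^4\lambda^{1-4s}\|h\|_p.\tag{8}$$
Also $\mathbb E\chi\chi^\top\preceq CI$, because $\sum_j\omega_j\le C$, and $|\chi|^2\le CL^2\lambda^{1-2s}$.

Put $B=\mathbb E\phi(Z)\chi^\top$ and $y=\mathbb E\phi(Z)R$. Then $\|B\|_{\rm op}\le C$ and $|y-B\theta^*|\le CL\varrho$. By Cauchy–Schwarz,
$$B^\top\phi(z)\phi(z)^\top B\preceq\mathbb E[\bar k(z,Z)\chi\chi^\top].$$
Integrate this against $h\,d\mu$, and use (8) and the contraction property of $\bar k$:
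$$\|B^\top\mathbb E[h\phi\phi^\top]B\|_{S_p}\le CL^4\lambda^{1-4s}\|h\|_p.\tag{9}$$

*Step 2: the recursion.* The vector $x_t=(u_t,\theta_t-\theta^*)$ satisfies
$$x_t=(I+\eta\mathsf A)x_{t-1}+\eta(y-B\theta^*,0)+\eta(\xi_t,\xi_t'),\qquad\mathsf A=\begin{pmatrix}0&-B\\B^\top&0\end{pmatrix},$$
where $\xi_t,\xi'_t$ are martingale differences. The matrix $\mathsf A$ is skew-symmetric and $n_1\eta^2\le C$. Hence $\|(I+\eta\mathsf A)^t\|_{\rm op}\le C$ for $t\le n_1$, and
$$|\mathbb Ex_t|\le C(1+TL\varrho)\le C.$$
The fluctuation is
$$x_t-\mathbb Ex_t=\eta\sum_{i\le t}(I+\eta\mathsf A)^{t-i}(\xi_i,0)+\eta\sum_{i\le t}(I+\eta\mathsf A)^{t-i}(0,\xi_i').\tag{10}$$
Within each sum, the terms are uncorrelated.

We have $(I+\eta\mathsf A)^t-I=\eta\sum_{i<t}(I+\eta\mathsf A)^i\mathsf A$ and $\mathsf A(\xi,0)=(0,B^\top\xi)$. So the $\theta$-component of $(I+\eta\mathsf A)^t(\xi,0)$ equals $F_tB^\top\xi$ for a deterministic matrix with $\|F_t\|_{\rm op}\le CT$.

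*Step 3: second moments.* Define the finite numbers
$$a=\max_t\|\mathbb E\theta_t\theta_t^\top\|_{S_p},\qquad b=\max_t\|\mathbb Eu_tu_t^\top\|_{S_p}.$$
For a fresh transition, put $v_t(z)=\mathbb E[(R-\chi^\top\theta_t)^2\mid Z=z]$ and $h_t(z)=\mathbb E(\phi(z)^\top u_t)^2$. By (7) and (8),
$$\|v_t\|_p\le CL^4(1+a),\qquad\|h_t\|_p\le N^{2s}b.$$
Moreover,
$$\mathbb E\xi_{t+1}\xi_{t+1}^\top\preceq\mathbb E[v_t\phi\phi^\top],\qquad\mathbb E\xi'_{t+1}\xi_{t+1}'^\top\preceq\mathbb E[h_t(Z)\chi\chi^\top].$$
Put $\Upsilon=(N/n)^{1-4s}\ge1$. Since $T^2\le L^{-10}\lambda^{2s}$ and $\lambda\asymp n^2/N$,
$$\frac{T^2}nN^{1-2s}\le\frac{C\Upsilon}{L^{10}},\qquad\frac{T^2}n\lambda^{1-4s}N^{2s}\le\frac C{L^{10}\Upsilon},\qquad\frac{T^4}n\lambda^{1-4s}\le\frac C{L^{20}}.$$
Now take second moments in (10). For the first sum, use (7) on the $u$-component and (9) on the $\theta$-component. For the second sum, use (8). This yields
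$$b\le C+CL^{-6}\big(\Upsilon(1+a)+b/\Upsilon\big),\qquad a\le C+CL^{-12}(1+a)+CL^{-6}b/\Upsilon.$$
For large $n$, the first inequality gives $b\le C\Upsilon(1+a)$. The second then gives $a\le C$.

*Step 4: conclusions.* It follows that $\|v_t\|_1\le CL^4$ and
$$\|v_t\|_\infty\le CL^2\lambda^{1-2s}\le Cn\varpi^2.$$
By convexity these bounds pass to $v$, and $\|\mathbb E\bar\theta\bar\theta^\top\|_{\rm op}\le C$. Both $\dim\psi$ and $\sup|\psi|^2$ are at most $C\lambda$, so $\mathbb E\|\widehat V\|_\infty\le CN$.

Next, $\langle f,\rho\rangle=\mathbb E[fR]-\mathbb E[f\chi]^\top\bar\theta$ and $|\mathbb E[f\chi]|\le C\|f\|_2$. This proves the bound for general $f$.

Finally, the estimates above show that
$$\frac{T^2}{n}\big(\|\mathbb E\xi_t\xi_t^\top\|_{\rm op}+\|\mathbb E\xi_t'\xi_t'^\top\|_{\rm op}\big)\le C.$$
For the first term we used the bound on $\|v_t\|_\infty$. For the second we used $b\le C\Upsilon$. By (10), $\|\mathbb Eu_{n_1}u_{n_1}^\top\|_{\rm op}\le C$. Summing the $u$-recursion gives
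$$T(y-B\bar\theta)=u_{n_1}-\eta\sum_t\xi_t.$$
Therefore $\mathbb E\langle u^\top\phi,\rho\rangle^2\le C|u|^2/T^2$ for every deterministic $u$. Lemma 4.1(a) turns this into the bound $CL^{14}\varrho^2\|\mathbf c\|_*^2$. ∎

### A.3. Proof of Lemma 4.3

Put $k_j(z,z')=\varphi(z)^\top(I-\Sigma)^j\varphi(z')$ and $\rho_t=(I-(I-\mathsf K)^t)\rho$. Unrolling Stage 2 gives
$$g_t=\rho_t+\sum_{i\le t}\Big(\varepsilon_ik_{t-i}(Z_i,\cdot)-\mathbb E[\varepsilon_ik_{t-i}(Z_i,\cdot)\mid\text{past}]\Big),\tag{11}$$
where the past includes $\widehat V$. In particular, $\mathbb E[\bar g\mid\widehat V]=(I-\mathsf B)\rho$, which proves (4).

*Size of the increments.* Let $H(z)=\max_t\mathbb E[\varepsilon_t^2\mid Z_t=z]$. By (11),
$$H(z)\le\frac{2N}nv(z)+2\max_t\mathbb E\rho_t(z)^2+2\int\sum_jk_j(z,z')^2H(z')\,d\mu(z').\tag{12}$$
The kernel $\sum_jk_j^2$ is symmetric, and its integral in either variable is at most $\sup|\varphi|^2\le1/8$. Since $H$ is bounded, the last term can be absorbed in both the $L^1$ norm and the supremum norm.

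We have $\max_t|\rho_t|\le\sum_{j<N_1}|\mathsf K(I-\mathsf K)^j\rho|$ and $\|\mathsf K(I-\mathsf K)^j\|_{\rm op}\le1/(j+1)$. So the middle term of (12) has $L^1$ norm at most $CL^2\|v\|_1$.

For fixed $z$, write $\rho_t(z)=\langle\mathbf c^\top\varphi,\rho\rangle$ with $\mathbf c=\sum_{j<t}(I-\Sigma)^j\varphi(z)$. Then $\|\mathbf c\|_*^2\le t+t^2/N\le2N$. By Lemma 4.2, $\mathbb E\rho_t(z)^2\le CN\varpi^2$. We conclude that
$$\|H\|_1\le CL^6N/n,\qquad\|H\|_\infty\le CN\varpi^2.\tag{13}$$
The two bounds on $\bar g$ follow from (11) and from $\|\bar g\|_\infty\le\sum_t|\varepsilon_t|$.

*Terms I and II.* By (2), $\|w^e-w_K\|_2\le CK^{-\alpha/d}$, and $w_K=\mathbf c_0^\top\varphi$ with $|\mathbf c_0|^2\le CL^2K^{1-2\alpha/d}$. The choice of $K$ gives
$$\varpi^2|\mathbf c_0|^2/N\le CL^{16}K^{-2\alpha/d}.\tag{14}$$
Since $\mathsf B$ is a contraction, Lemma 4.2 gives $\mathbb E|{\rm I}|\le C(\zeta+K^{-\alpha/d})$.

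Next, $\mathsf Bw_K=\mathbf c^\top\varphi$ with $\mathbf c=N_1^{-1}\sum_t(I-\Sigma)^t\mathbf c_0$. Diagonalizing $\Sigma$ shows that $\|\mathbf c\|_*^2\le C|\mathbf c_0|^2/N$. Lemma 4.2 and (14) give $\mathbb E|{\rm II}|\le CL^8K^{-\alpha/d}$.

*Term III.* Put $f_t=(I-(I-\mathsf K)^t)w$. By (11), Term III is the average of the conditionally centered variables $\varepsilon_if_{N_1-i+1}(Z_i)$. Since $x(1-x)^{2t}\le1/t$ on $[0,1]$,
$$\|f_t-w^e\|_2\le M\zeta+CK^{-\alpha/d}+|\mathbf c_0|/\sqrt t.$$
Using $|w^e|\le M$, we obtain
$$\mathbb E\,{\rm III}^2\le\frac1{N_1^2}\sum_t\int Hf_t^2\,d\mu\le\frac{C\|H\|_1}N+\frac{C\|H\|_\infty}N\Big(\zeta^2+K^{-2\alpha/d}+\frac{L|\mathbf c_0|^2}N\Big).$$
Now apply (13), (14) and $\varpi\le1$. ∎

### A.4. Proof of Theorem 4.1

For the network (3), $\max_a\widehat Q(x,a)=\widetilde V(x)+U/(1-\gamma)$. Its residual is therefore
$$\max\{\widetilde g,\,U-N^8\|a-a_0\|_\infty\}-\mathbb E[R+\gamma\widetilde V(X')-\widetilde V(X)\mid Z].$$
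We compare this with $\bar g-\rho$.

The functions $\widehat V$ and $\bar g$ are polynomials of bounded degree on cubes of side at least $c/N$. When (3) is returned, they are bounded by $N^3$ and hence $CN^4$-Lipschitz on each cube. The interpolation error is thus at most $CN^{-2}$, except within distance $N^{-6}$ of a face.

Because the grid is shifted at random, any fixed point is that close to a face with probability at most $CN^{-5}$. Likewise, the ridge affects any fixed point with probability at most $CN^{-5}$. In these cases the error is at most $CN^3$. Integrating over $P^{\pi^*}$ and its next-state law, the expected change in risk is at most $CN^{-2}$.

On $\mathcal E$, Lemma 4.3 applies with $w=w^*$, since $\|w^*-w^e\|_2\le M\zeta$. On that event, zero is returned with probability at most $C/N+e^{-cn}$. This follows from Markov's inequality for the supremum norms and Chernoff's inequality for $\sum_tS_t$. The zero function has risk at most $R_{\max}$.

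The complement of $\mathcal E$ contributes at most $CN^3e^{-cL^2}$. Finally, $K^{-\alpha/d}\le N^{-\alpha/d}\varrho^{2\alpha/d}$. ∎

*The variant in Remark 4.3.* If $m\ge n$, replace (3) by $\widetilde V(x)+(1-\gamma)^{-1}\widehat c$, where $\widehat c$ is the mean of $\bar g$ over $\mathbb S^e$. Up to interpolation error, the signed risk is
$$(\widehat c-\langle w^e,\bar g\rangle)+\langle w^e,\bar g-\rho\rangle+\langle w^e-w^*,\rho\rangle.$$
The first term has second moment at most $M\,\mathbb E\|\bar g\|_2^2/m\le CL^6/n$. Lemmas 4.3 and 4.2 bound the other two terms, so the same rate holds.

### A.5. Proof of Theorem 4.2

Notation introduced in this proof is local to it.

For the term $n^{-1/2}$, take all three policies equal and all states absorbing. Let every reward be a small constant times a Bernoulli variable with mean $1/2\pm1/(4\sqrt n)$. The two data laws have bounded Kullback–Leibler divergence. For every $Q$, the two signed risks differ by $c/\sqrt n$. Le Cam's two-point bound gives $\mathfrak R\ge cn^{-1/2}$. We may therefore assume that $N$ is large, and $o(1)$ refers to $N\to\infty$.

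For the other terms we construct two indistinguishable hypotheses. We then show that a small risk forces the estimated next-state values to satisfy three inconsistent linear equations.

Fix $\epsilon\in(0,1)$ and an integer $k>3/\epsilon$. Let $\mathcal P$ be the set of probability vectors in $(k^{-1}\mathbb N_0)^k$. Put
$$\Lambda=2+k^2|\mathcal P|,\qquad D=\lceil\lambda L\rceil,\qquad G=D\lceil N^{1+\epsilon}/D\rceil,\qquad b=D^{-\beta/d_X}.$$
We treat two choices of an integer $\kappa$:
$$\text{Case I: }\kappa=k\lceil\sqrt\lambda\rceil,\qquad\text{Case II: }\kappa=\lceil L/b^2\rceil.$$

**Step 1: the instances.**

*States.* There are $D$ blocks, each with $G/D$ groups. Each group has $\kappa$ cells, and each cell has an active and an inactive state.

Choose $2G\kappa$ points of $[0,1/3]^d$ that are $c(G\kappa)^{-1/d}$-separated and have distinct state coordinates. Each point specifies a state and its *first action*. Shifting one action coordinate by $1/2$ gives the *second action*. We call these state–action pairs the data pairs.

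*State distribution.* The common state distribution $\nu$ gives every group mass $1/G$. Independently, each group is *light* or *heavy* with equal probability.

- A light group spreads its mass uniformly over its cells.
- A heavy group draws $\mathbf p$ uniformly from $\mathcal P$, draws a uniform ordered $k$-tuple of distinct cells, and gives those cells relative masses $\mathbf p$.

Each cell independently draws a pair $(p,\iota)\in[0,1]\times\{\pm1\}$ and gives the fraction $p$ of its mass to its active state. We require
$$\mathbb E[\iota p]=c_1>0,\qquad\mathbb E[\iota p^j]=0\quad(2\le j\le k).\tag{15}$$
Such a law exists because $p,\dots,p^k$ are linearly independent on $\{1/k,\dots,1\}$. Take a signed measure with moments $1,0,\dots,0$, normalize its total variation, and let $\iota$ be its sign.

Each cell also has independent uniform signs $\xi,\sigma$, a further sign $\tau$, and an *amplitude* $t\in[-1,1]^\Lambda$. The last two are specified below.

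*Policies.* The behavior policy chooses the two actions uniformly. The policy $\pi^*$ does the same, except that it chooses the first action at an active state with probability $(1+\delta\tau)/2$. We use two settings:

- $\pi^e=\pi^*$ and $\delta=c(G\kappa)^{-\alpha/d}$. Disjoint bumps extend $w^e$ to a function in $\mathcal H^\alpha$ with values in $[\Phi,\Psi]$.
- $\pi^e=\pi^b$ and $\delta=\zeta>0$. Here $w^e=1$.

Assumption 4.3 holds in both settings.

*Dynamics.* Each block has terminal states $u_i^\pm$ for $i\le\Lambda$, at constant distance from the data states. The four states with $i\le2$ are shared by all blocks and are at constant distance from all other terminal states. The rest are specific to the block and are $cD^{-1/d_X}$-separated.

Put $v_0=\min(M,R_{\max})/2$, and let $v_*>0$ be a small constant. Given numbers with $|v_1|,|v_2|\le v_*$ and $|v_i|\le2v_*b$ for $i\ge3$, disjoint bumps give a function $V\in\mathcal H^\beta$ with values in $[0,2v_0]$ such that
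$$V=v_0\text{ at the data states},\qquad V(u_i^\pm)=v_0\pm v_i.$$

A data pair moves to the state $u_i^\pm$ of its block with probability $(1\pm\vartheta_i)/(2\Lambda)$. At an active state with its first action, put
$$\vartheta=\tfrac14\big(\xi(\mathbf e_1+\mathbf e_2)+\sigma t\big),\qquad R=(1-\gamma)v_0-\frac{\gamma v_*\xi}{4\Lambda}.$$
At the other data pairs, put $\vartheta=0$ and $R=(1-\gamma)v_0$. Every remaining pair $(x,a)$ stays at $x$ and earns $(1-\gamma)V(x)$.

Direct substitution shows that $Q^*(x,a)=V(x)$ whenever
$$v_1+v_2=v_*,\qquad t\cdot v=0\ \text{ in every cell}.\tag{16}$$
All policies are then optimal. *Hypothesis $h\in\{1,2\}$* sets $v_h=0$ and $v_{3-h}=v_*$.

*Amplitudes.* Each block independently draws one of the following rules, from a prior specified in Step 3.

- Rule $\mathsf O$ sets every amplitude to zero.
- Rule $\mathsf L_h$ gives amplitude $\mathbf e_h$ to the cells of light groups, and zero to all other cells.
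- A *neutral rule* consists of a direction $h'\in\{1,2\}$, tables $\mathbf t^1,\dots,\mathbf t^k\in[-b,b]^{\mathcal P\times[k]}$, a vector $\mathbf q\in\mathcal P$, and numbers $\eta_i\in[1/2,1]$ for $i\ge3$. Identify these indices $i$ with triples $(l,\mathbf p,j)$. Each group draws a label $l\sim\mathbf q$. In a heavy group with masses $\mathbf p$, the $j$-th selected cell gets amplitude $t^l_{\mathbf p,j}\mathbf e_{h'}+\eta_i\mathbf e_i$, where $i=(l,\mathbf p,j)$. All other amplitudes are zero.

Under hypothesis $h$, the rules $\mathsf O$ and $\mathsf L_h$ satisfy (16) with $v_i=0$ for $i\ge3$. A neutral rule satisfies (16) under either hypothesis, by taking $v_i=-t^l_{\mathbf p,j}v_{h'}/\eta_i$.

*Good allocations.* The allocation of observations to groups has the same law in every instance. Call a group *busy* if it receives at least two transitions. Call the allocation *good* if every group has fewer than $k$ observations and every block has at most $k$ busy groups. The probability of a bad allocation is at most
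$$G(2N/G)^k+D\big(n^2/(GD)\big)^k=o(1).$$

**Step 2: hiding the signs $\tau$.** In the *reference prior*, all $\tau$ are independent uniform signs. In the *coupled priors*, the cells of light groups instead use $\tau=o\iota\sigma$ throughout, or $\tau=o\iota\xi$ throughout, for a fixed $o\in\{\pm1\}$.

Condition on the rules, labels, cell masses, and the cell of each observation. The cells are then independent. Suppose that a cell has $j$ observations at its active state and $j'$ at its inactive state, with $j+j'\le k$. Its likelihood has the form
$$p^j(1-p)^{j'}(A_0+A_1\tau)F(\sigma,\xi).$$
Here $A_1=0$ unless one of the $j$ observations comes from $\pi^*$. The function $F$ is constant unless one of them is a transition.

Under the first coupling, the term containing $\tau$ has expectation
$$oA_1\,\mathbb E[\iota p^j(1-p)^{j'}]\,\mathbb E[\sigma F].$$
If both $A_1$ and $\mathbb E[\sigma F]$ are nonzero, then $j\ge2$, so this expectation vanishes by (15). The second coupling is treated in the same way. The term also vanishes under the reference prior.

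Thus, on good allocations, the conditional law of the data is the same under all these priors. This remains true after adding one extra transition or one extra pair from $\pi^*$.

**Step 3: hiding the hypothesis.** We work under the reference prior. We construct priors $\Pi_h$ on rules, admissible under hypothesis $h$ and with $\Pi_h(\mathsf L_h)\ge1/2$, whose data laws are $o(1)$ apart in total variation.

A group that is not busy has the same law under every rule, because $\sigma$ averages out.

Fix $h$ and consider a group with $k$ observations of prescribed kinds. Groups with fewer observations are handled by marginalization. Let $f(a,\mathbf t)$ be its data law when light cells have amplitude $a\mathbf e_h$ and heavy cells have amplitudes $t_{\mathbf p,j}\mathbf e_h$.

For $\mathbf j\in\mathbb N_0^k$ with sum $k$, and for $r\in[-1,1]^k$, define a law $\Gamma_{\mathbf j}(r)$ as follows. Choose a uniform ordered $k$-tuple of distinct cells, give them amplitudes $r_i\mathbf e_h$, and assign the observations to them uniformly with multiplicities $\mathbf j$. We use three facts.

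1. $\Gamma_{\mathbf j}(r)$ is a polynomial in $r$. It is even in each $r_i$, with degree at most $j_i$. In particular, it does not depend on $r_i$ when $j_i\le1$.
2. A heavy group with masses $\mathbf p$ has law $\sum_{\mathbf j}\binom k{\mathbf j}\mathbf p^{\mathbf j}\,\Gamma_{\mathbf j}(t_{\mathbf p,\cdot})$.
3. A light group has law $\sum_{\mathbf j}\omega_{\mathbf j}\Gamma_{\mathbf j}(a\mathbf 1)$. Here $\omega_{\mathbf j}\le C\kappa^{-\sum_i(j_i-1)_+}\le C\kappa^{-j_*/2}$, where $j_*=\sum_{i:j_i\ge2}j_i$.

Consequently,
$$f(1,0)-f(0,0)=\frac12\sum_{\mathbf j:\,j_*\ge2}\omega_{\mathbf j}\big(\Gamma_{\mathbf j}(\mathbf 1)-\Gamma_{\mathbf j}(0)\big).\tag{17}$$

*Case I.* Let $\Pi_h$ be the point mass at $\mathsf L_h$. All transition probabilities to the block's terminal states lie in $[1/(4\Lambda),3/(4\Lambda)]$. Also, $\mathcal P$ contains the uniform vector. Hence
$$\Gamma_{\mathbf j}(\mathbf 1)\le3^k\Gamma_{\mathbf j}(0)\le Cf(0,0).$$
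By (17), $|f(1,0)-f(0,0)|\le(C/\kappa)f(0,0)$. On a good allocation, each busy group therefore contributes at most $C/\kappa^2$ to the Kullback–Leibler divergence from rule $\mathsf O$. The expected number of busy groups is at most $n^2/G=o(\kappa^2)$. By Pinsker's inequality, both data laws are within $o(1)$ of the law under $\mathsf O$.

*Case II.* Apply Lagrange interpolation in the coordinates with $j_i\ge2$. It expresses $\Gamma_{\mathbf j}(\mathbf 1)-\Gamma_{\mathbf j}(0)$ as a linear combination of differences $\Gamma_{\mathbf j}(r)-\Gamma_{\mathbf j}(0)$ with $r\in[-b,b]^k$. The absolute values of the coefficients sum to at most $Cb^{-j_*}$.

By Fact 2 and Lemma B.3, each such difference is a bounded linear combination of differences $f(0,\mathbf t)-f(0,0)$. Here $\mathbf t$ has one row equal to $r$ and its other rows zero. Since $\kappa b^2\ge L$, (17) becomes
$$f(1,0)=\int f(0,\mathbf t)\,d\varsigma(\mathbf t),$$
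where $\varsigma$ is a finitely supported signed measure within $C/L$, in total variation, of the point mass $\varsigma_0$ at zero. It does not depend on the kinds of the observations.

Now choose $k$ groups of a block that include all its busy groups. The difference between their joint laws under $\mathsf L_h$ and $\mathsf O$ is
$$\int\bigotimes_{g=1}^kf_g(0,\mathbf t^g)\,d(\varsigma^{\otimes k}-\varsigma_0^{\otimes k}).$$
The signed measure here is symmetric and has total variation at most $C/L$. We may therefore average the integrand over permutations of the tables. That average is $1/k!$ times the coefficient of $q_1\cdots q_k$ in
$$\bigotimes_{g=1}^k\sum_{l=1}^kq_l\,f_g(0,\mathbf t^l).$$
By Lemma B.3, this coefficient is a bounded linear combination of the values at $\mathbf q\in\mathcal P$.

Each such value is the law that a neutral rule would give with all $\eta_i=0$. The law under a neutral rule is a polynomial of bounded degree in $(\eta_i)$. Its value at zero is thus a bounded linear combination of values with $\eta_i\in[1/2,1]$.

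We have obtained a finitely supported signed measure $\Delta_h$ on neutral rules, with total variation at most $C/L$. For every good allocation, the block laws satisfy
$$\mathrm{Law}(\mathsf L_h)-\mathrm{Law}(\mathsf O)=\int\mathrm{Law}\,d\Delta_h.$$
In particular, $\Delta_h$ has total mass zero.

Let $\Pi$ be $\frac12(|\Delta_1|+|\Delta_2|)$, completed to a probability measure by an atom at $\mathsf O$. Writing $[\cdot]$ for a point mass, put
$$\Pi_h=\Pi+\tfrac12\big([\mathsf L_h]-[\mathsf O]-\Delta_h\big).$$
For large $N$, these are probability measures. They give identical data laws on good allocations.

**Step 4: consequences of a small risk.** Let $\widehat Q$ have worst-case expected risk $\mathfrak r$, and include its random seed in the data. Put
$$\widehat v_i=\tfrac12\Big(\sup_a\widehat Q(u_i^+,a)-\sup_a\widehat Q(u_i^-,a)\Big),\qquad x=(\widehat v_1,\ \widehat v_2,\ \widehat v_1+\widehat v_2-v_*).$$
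Since $x_1+x_2-x_3=v_*$, we always have $|x_1|+|x_2|+|x_3|\ge v_*$.

The signed risk is
$$\ell=P^{\pi^*}\widehat Q-\mu(\mathcal T^*\widehat Q)-(P^{\pi^*}-\mu)(\mathcal T^*\widehat Q).$$
By the definition of the dynamics,
$$(P^{\pi^*}-\mu)(\mathcal T^*\widehat Q)=\frac{\gamma\delta}{8\Lambda}\sum_{\rm cells}\nu(\text{active state})\,\tau\,(\xi x_3+\sigma\,t\cdot\widehat v).\tag{18}$$
The cells of light groups contribute $\frac{\gamma\delta}{8\Lambda}\Theta\cdot x$, where
$$\Theta=\sum_{\rm light\ cells}\nu(\text{active state})\,\tau\,(\sigma t_1,\sigma t_2,\xi).$$

Fix $h$ and one of the two couplings. We compare the posterior means of $\ell$ under $o=+1$ and $o=-1$, on a good allocation. The first two terms of $\ell$ are expectations of functions of the data and one extra observation. By Step 2, their posterior means agree.

Step 2 also shows that the posterior of the rules, labels and cell masses does not depend on $o$. Given these variables, neither does the posterior of a heavy cell. So the heavy cells make the same contribution to (18) under both signs. Hence
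$$\mathbb E_+[\ell\mid\text{data}]-\mathbb E_-[\ell\mid\text{data}]=-\frac{\gamma\delta}{8\Lambda}\big(\mathbb E_+[\Theta\mid\text{data}]-\mathbb E_-[\Theta\mid\text{data}]\big)\cdot x.\tag{19}$$

The vector $\Theta$ is an average of $D$ independent bounded block terms. Its posterior mean is therefore within $CD^{-1/2}=o(1)$ of its prior mean in $L^1$. The prior mean is
$$\tfrac12oc_1\Pi_h(\mathsf L_h)\,\mathbf e_h\quad\text{if }\tau=o\iota\sigma,\qquad\tfrac12oc_1\,\mathbf e_3\quad\text{if }\tau=o\iota\xi.$$
On good allocations, the absolute value of the left side of (19) has integral at most $2\mathfrak r$. Markov's inequality now shows that, for each $i\in\{h,3\}$, the event
$$|x_i|\le C\mathfrak r/\delta+\tfrac1{10}\big(|x_1|+|x_2|+|x_3|\big)$$
has probability at least $0.9$ under the reference data law of hypothesis $h$.

By Step 3, the three events for $i=1,2,3$ have a common point. Adding the three inequalities there gives $\mathfrak r\ge c\delta$.

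The setting $\delta=\zeta$ yields $\mathfrak R\ge c\zeta$. In the other setting, use Case I if $\beta/d_X\ge1/4$ and Case II otherwise. Then $G\kappa\le CL^2N^{1+\epsilon}\lambda^{2s'}$. Since $\epsilon$ was arbitrary, the theorem follows. ∎

### A.6. Proof of Corollary 4.1

The first hypothesis gives $s=s'$. If $\zeta\le n^{-1/4}$, then $\zeta\le2\lambda^{-s}$. If $\zeta>n^{-1/4}$ and $\alpha\ge d/6$, then $(\zeta^2/N)^{\alpha/d}\le\zeta^{6\alpha/d}\le\zeta$. In either case, Theorem 4.1 gives the upper bound.

For the lower bound, the third term is dominated by $n^{-1/2}$ unless $N\le n^{d/(2\alpha)}$. In that range, the loss $N^{-\epsilon}$ in Theorem 4.2 is an arbitrarily small power of $n$. ∎

## Appendix B. Auxiliary Results

**Lemma B.1.** *Let $1<q<\infty$, with conjugate $q'$, and let $f$ be a random vector.*

*(a) If $\mathbb Eff^\top\preceq A_0I$ and $|f|^2\le B_0$, then $\|f^\top Sf\|_q\le A_0^{1/q}B_0^{1-1/q}\|S\|_{S_q}$ for all $S\succeq0$.*

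*(b) If $\|f^\top Sf\|_{q'}\le C_0\|S\|_{S_{q'}}$ for all $S\succeq0$, then $\|\mathbb E\,hff^\top\|_{S_q}\le C_0\|h\|_q$ for all $h\ge0$.*

*Proof.* Jensen's inequality in an eigenbasis of $S$ gives $(f^\top Sf)^q\le|f|^{2(q-1)}f^\top S^qf$. Taking expectations proves (a). For (b), apply Hölder's inequality to $\operatorname{tr}(S\,\mathbb E\,hff^\top)=\mathbb E[hf^\top Sf]$ and use Schatten duality. ∎

**Lemma B.2 (Theorem 1.4 of [18]).** *Let $Y_i$ be independent, centered, symmetric $r\times r$ matrices with $\|Y_i\|_{\rm op}\le B_0$ and $\|\sum_i\mathbb EY_i^2\|_{\rm op}\le\sigma^2$. Then*
$$P\Big(\Big\|\sum_iY_i\Big\|_{\rm op}\ge t\Big)\le2r\exp\Big(-\frac{t^2}{2\sigma^2+2B_0t/3}\Big).$$

**Lemma B.3.** *Each coefficient of a homogeneous polynomial of degree $k$ in $k$ variables is a fixed linear combination of its values on $\mathcal P$.*

*Proof.* For $\mathbf j\in\mathbb N_0^k$ with sum $k$, consider the homogeneous polynomial $\prod_i\prod_{0\le r<j_i}(kp_i-r\sum_lp_l)$. It vanishes at every point of $\mathcal P$ except $\mathbf j/k$. Evaluation on $\mathcal P$ is therefore surjective. The two spaces have equal dimension, so it is invertible. ∎
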